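# Lower bounds on mixing and on regression rates for functional autoregressions driven by Brownian windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillot and Chesneau derived rates for kernel regression on an α-mixing functional process observed in continuous time. One of their examples is the autoregression $X_t=\varrho X_{t-h}+U_t$ in $L^2[0,1]$, where $\|\varrho\|<1$, $h\ge1$ and $U_t$ is a Brownian window of unit length. We prove that, for $h>1$, this process is α-mixing if and only if $\varrho$ is annihilated by a nonzero polynomial. For compact self-adjoint $\varrho$, this means finite rank. If $\deg\varrho$ is the least degree of such a polynomial, the mixing coefficient equals $1/4$ before time $(h-1)(\deg\varrho-1)$, and for integer $h$ this bound is sharp up to one time unit.

The same condition governs estimation. Take $h>1$, bounded Borel responses depending on the next period of the path, and an η-Hölder regression function. The minimax risk at a Cameron–Martin curve is then of order $(\ln T)^{-\eta/2}$ if $\deg\varrho<\infty$, and does not tend to zero otherwise. For $h=1$, both negative conclusions hold for the Wiener kernel, but examples show that the degree no longer decides.

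**Keywords:** continuous time process; functional autoregression; strong mixing; minimax lower bound

**Classification:** 62G08, 62M10, 60G10, 60G15

## 1. Introduction

Rates for nonparametric regression on dependent curves are usually proved under strong mixing, see [6]. Maillot and Chesneau [15] carried this theory to continuous time. Their Theorem 3.1 gives an almost sure rate when the mixing coefficients decrease polynomially. In their Section 4.3 they propose, as a regressor, a continuous time version of the Hilbertian autoregression of [3], with sliding Brownian windows as innovations. They do not examine its mixing coefficients.

In discrete time, sufficient conditions for geometric mixing of functional autoregressions are given in [1] and, for nonlinear models, in [18]. The classical non-mixing autoregression of [2] relies on discrete innovations. For Gaussian processes, strong mixing is a question of angles between subspaces [10]. It is characterized in [7] for scalar sequences and in [19] for vector sequences of full rank. These results do not cover the present process, whose infinitely many coordinates are driven by one scalar noise. Alternatives to mixing have also been developed: approximation by finitely dependent sequences in [8], and ergodicity with conditions on the conditional laws in [4].

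We ask for which operators the theorem of [15] can apply to this example, and whether another proof or another estimator could handle the remaining ones. When the lag exceeds the window length, we answer both questions completely. Mixing holds only for algebraic operators. For every other operator, however small its norm, no estimator has a rate valid for all bounded responses built from the next period of the path. The reason is that a stretch of the path displays many filters of the same Brownian motion, which can be combined so that the recent noise almost cancels. This can happen even when the chain $(X_{nh})$ is geometrically mixing.

Section 2 describes the model, and Section 3 states the theorems. Section 4 gives examples showing their sharpness. All proofs are in Section 5, and Section 6 concludes.

## 2. Statistical framework and assumptions

**2.1 Statistical framework.** Let $\mathcal H$ be the real space $L^2[0,1]$ and $W$ a two-sided standard Brownian motion. Fix $h\ge1$ and a linear operator $\varrho$ on $\mathcal H$ with $\|\varrho\|<1$. Following [15, Sections 4.2 and 4.3], put

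$$U_t(v)=W_{t-1+v}-W_{t-1}\quad(0\le v\le1),\qquad X_t=\sum_{n\ge0}\varrho^nU_{t-nh}.\tag{1}$$

The condition $h\ge1$ makes the innovations in this sum independent. The process $X$ is stationary and Gaussian, with continuous paths. Let $\alpha(u)\in[0,1/4]$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over $B\in\sigma(X_t,t\le0)$ and $B'\in\sigma(X_t,t\ge u)$.

With $\mathbf 1$ the constant function, define two elements of $\{1,2,\dots,\infty\}$:

$$\deg\varrho=\dim\operatorname{span}\{\varrho^n:n\ge0\},\qquad \deg_1\varrho=\dim\operatorname{span}\{\varrho^n\mathbf 1:n\ge0\}.$$

The operator is *algebraic* if $\deg\varrho<\infty$.

The quantity to be predicted is a feature of the next period,

$$Y_t=F\big((X_{t+v})_{0\le v\le h}\big),\qquad r(x)=E(Y_0\mid X_0=x),\tag{2}$$

where $F:C([0,h];\mathcal H)\to[0,1]$ is an unknown Borel map. Such a response inherits mixing from the regressor: for $u\ge h$, the coefficient of $(X,Y)$ is at most $\alpha(u-h)$.

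An estimator $\tilde r_T$ is any Borel function of $(X_t,Y_t)_{0\le t\le T}$, viewed in $C([0,T];\mathcal H)\times L^1[0,T]$. It may depend on $\varrho$ and $h$. The kernel estimator of [15] is

$$\hat r_T(x)=\frac{\int_0^TY_t\Delta_t\,dt}{\int_0^T\Delta_t\,dt},\qquad \Delta_t=K(\|X_t-x\|/b_T),$$

replaced by the time average of $Y$ if the denominator vanishes. We take $K$ Lipschitz on $\mathbb R_+$, with $1_{[0,1/2]}\le K\le1_{[0,1]}$.

**2.2 Assumptions.** Throughout, $\eta\in(0,1]$ is fixed. So is a Cameron–Martin curve $x$, that is, an absolutely continuous function with $x(0)=0$ and $x'\in L^2$. We consider two classes of responses.

- $\mathcal Y$ consists of the responses (2) for which $r$ has a version with $|r(y)-r(y')|\le\|y-y'\|^\eta$. This version is unique, because $X_0$ has full support.
- $\mathcal Y'\subset\mathcal Y$ consists of those for which $F$ depends only on $(X_t,X_{t+h})$, or is 1-Lipschitz for the uniform norm.

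The minimax risk is

$$\mathcal R_T(\mathcal Y)=\inf_{\tilde r_T}\sup_{Y\in\mathcal Y}E|\tilde r_T-r(x)|,$$

and likewise for $\mathcal Y'$. One result needs a nondegeneracy condition.

**(N)** Either $h>1$, or the maximal correlation between $X_0$ and $X_{u_0}$ is less than 1 for some $u_0>0$.

Condition (N) holds whenever the chain $(X_{nh})$ is α-mixing, by fact (F1) in Section 5.

## 3. Results

We start with the mixing coefficients.

**Theorem 3.1.** *Let $h\ge1$ and $\|\varrho\|<1$.*

(a) *Either $\alpha(u)$ decreases exponentially, or $\alpha(u)=1/4$ for all $u\ge0$. The first case occurs if $\varrho$ is algebraic.*

(b) *If $h>1$, then $\alpha(u)=1/4$ for $0\le u<(h-1)(\deg\varrho-1)$.*

(c) *We have $\alpha(u)=1/4$ for $0\le u<1+h(\deg_1\varrho-1)$.*

Neither lower bound involves the size of $\varrho$. Part (c) is elementary and comes from the term $W_{t-1}$ in (1). It rules out mixing for the Volterra operator, but gives only $u<1$ if, for instance, $\varrho\mathbf 1=0$. Part (b), which covers every operator, is the main point.

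Failure of a hypothesis need not mean failure of the conclusion. The next theorem shows that here it does.

**Theorem 3.2.**

(a) *If $h>1$, there is $c>0$, depending only on $h$, such that $\mathcal R_T(\mathcal Y)\ge c$ whenever $1\le T\le c\deg\varrho$.*

(b) *Suppose that $X$ is not α-mixing and that* (N) *holds. Then $\inf_{T\ge1}\mathcal R_T(\mathcal Y)>0$. Moreover, there is $p_0>0$ with the following property. For every family of estimators $(\tilde r_T)$ and every positive $w_T\to0$, some fixed $Y\in\mathcal Y$ with a constant regression function satisfies*

$$\limsup_{T\to\infty}P\big(|\tilde r_T-r(x)|>w_T\big)\ge p_0.$$

The lower bounds of [16] for independent functional data come from small ball probabilities and are logarithmic. Here the obstruction is dependence, and it excludes every rate. The following positive result, proved by standard arguments, shows what remains true.

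**Theorem 3.3.** *For all $h\ge1$ and $\|\varrho\|<1$, we have $\mathcal R_T(\mathcal Y')\asymp(\ln T)^{-\eta/2}$ as $T\to\infty$. If $X$ is α-mixing, the same holds for $\mathcal R_T(\mathcal Y)$. In both cases $\hat r_T(x)$ attains this order with $b_T=\beta/\sqrt{\ln T}$ and $\beta$ large enough.*

Thus mixing can be dispensed with for endpoint responses and for Lipschitz responses. For the full class we obtain an equivalence.

**Corollary 3.1.** *For $h>1$, the following are equivalent:*

1. *$\varrho$ is algebraic;*
2. *$X$ is α-mixing;*
3. *$\mathcal R_T(\mathcal Y)\asymp(\ln T)^{-\eta/2}$;*
4. *$\mathcal R_T(\mathcal Y)\to0$.*

*If $\varrho$ is compact and self-adjoint, they hold exactly when $\varrho$ has finite rank.*

## 4. Examples

**4.1 The Wiener kernel and related operators.** The covariance operator of $U_t$ has kernel $\min(u,v)$. Its eigenfunctions are $e_j(v)=\sqrt2\sin\omega_jv$ and its eigenvalues are $\omega_j^{-2}$, where $\omega_j=(j-\frac12)\pi$. The next statement applies in particular when $\varrho$ is this operator.

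**Proposition 4.1.** *Let $h\ge1$ and $\varrho e_j=\lambda_je_j$, where $\sup|\lambda_j|<1$, $\sum|\lambda_j|<\infty$ and infinitely many $\lambda_j$ are nonzero. Then $\alpha\equiv1/4$, although $(X_{nh})$ is geometrically α-mixing. Furthermore, for $u\ge h$ and $b>0$,*

$$P(\|X_0\|\le b,\ \|X_u\|\le b)\le P(\|X_0\|\le b)^2\prod_j\Big(\frac{1+|\lambda_j|}{1-|\lambda_j|}\Big)^{1/2}.\tag{3}$$

Theorem 3.2(b) therefore applies. In the notation of [15], take $\mathcal C=\{0\}$ and $\Psi(y,Y)=Y$. Inequality (3) is their condition (D.1)(d), and our responses are bounded with constant regression function. So all their hypotheses on the process hold except the mixing condition (D.1)(e), and no rate survives. In particular, that condition cannot be replaced by geometric mixing of the sampled regressor.

**4.2 Sharpness of the mixing time.** For integer lags, the bound in Theorem 3.1(b) cannot be increased by more than 1.

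**Proposition 4.2.** *For all integers $h\ge2$ and $d\ge1$, there is $\varrho$ with $\|\varrho\|<1$ and $\deg\varrho=d+1$ such that $\alpha(u)<1/4$ for $u>(h-1)d+1$.*

**4.3 The lag $h=1$.** Corollary 3.1 needs $h>1$, and Theorem 3.2(b) fails if (N) is dropped.

**Proposition 4.3.** *Let $h=1$.*

(a) *Every sequence in $(0,1)$ tending to zero is the sequence of nonzero eigenvalues of a compact self-adjoint $\varrho$ for which $X$ is α-mixing.*

(b) *There is a Hilbert–Schmidt $\varrho$ with $\|\varrho\|<1$ for which $\alpha\equiv1/4$ and yet $\mathcal R_T(\mathcal Y)\asymp(\ln T)^{-\eta/2}$.*

## 5. Proofs

We write $\hat\psi(z)=\int\psi(s)e^{-izs}ds$ and use four classical facts.

**(F1)** For two jointly Gaussian centred families, the maximal correlation $\theta$ of the generated σ-fields is the cosine of the angle between their closed linear spans. Their mixing coefficient lies between $(2\pi)^{-1}\arcsin\theta$ and $\theta/4$. See [10].

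**(F2)** Let $I$ be a bounded interval, and let $\Pi_B$ be the projection of $L^2(\mathbb R)$ onto the frequencies in $B$. The operator $\Pi_B1_I$ has squared Hilbert–Schmidt norm $|I||B|/2\pi$. For $B=[-R,R]$ and fixed $\theta\in(0,1)$, it has $(1+o(1))|I|R/\pi$ singular values above $\theta$ as $R\to\infty$. See [12], [13].

**(F3)** A nonzero entire function $D$ of exponential type which is bounded on $\mathbb R$ satisfies $\int\ln^-|D(\xi)|\,(1+\xi^2)^{-1}d\xi<\infty$. See [11].

**(F4)** Translating a centred ball cannot increase its probability under a centred Gaussian law (Anderson's inequality). Also, $P(\|U_0-x\|\le b)\ge e^{-\|x'\|^2/2}P(\|U_0\|\le b)$, and $\ln P(\|U_0\|\le b)\sim-1/(8b^2)$ as $b\to0$. See [14].

Functions are extended by zero outside their domain. We allow complex scalars in $L^2(\mathbb R_+)$, which changes none of the operator norms below. For $u\ge0$, set

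$$S_u\psi=\psi(\cdot-u),\qquad S_u^*\psi=\psi(\cdot+u)1_{\mathbb R_+},\qquad W_t[\psi]=\int_{-\infty}^t\psi(t-s)\,dW_s.$$

Let $A=\varrho^*$. For $f\in\mathcal H$, put

$$Jf(s)=\int_{1-s}^1f(v)\,dv\quad(0\le s\le1),\qquad g_f=\sum_{n\ge0}S_{nh}JA^nf.$$

The operator $J$ is an injective contraction whose range spans a dense subspace of $L^2(0,1)$, and $g_f\in L^1\cap L^2$. Since $\langle U_t,f\rangle=W_t[Jf]$, we have for $v\ge0$

$$\langle X_{t-v},f\rangle=W_t[S_vg_f],\qquad g_f=Jf+S_hg_{Af},\qquad S_h^*g_f=g_{Af}.\tag{4}$$

Let $M_0$ be the closed span of the $g_f$, and let $M$ be the closed span of the $S_vg_f$ with $0\le v\le h$. Thus $W_t[M_0]$ is the Gaussian space of $X_t$, and $W_t[M]$ is that of $(X_s)_{t-h\le s\le t}$. Finally, set

$$N(u)=\|S_u^*|_M\|.$$

Four lemmas carry the argument. The first expresses mixing through $N$. The next two bound $N$ from below, and the last turns such a bound into a response.

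**Lemma 5.1.** *The space $M$ is invariant under every $S_u^*$. The maximal correlation between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge u)$ equals $N(u+h)$.*

**Lemma 5.2.** *Let $k\le\deg\varrho$ be a positive integer. There is $f\in\mathcal H$ such that, with $\gamma_n=JA^nf$, the matrix of entire functions $(\hat\gamma_{n+j})_{n\ge0,\ 0\le j<k}$ has a $k\times k$ minor $D\not\equiv0$.*

**Lemma 5.3.** *If $h>1$, then $N(L)=1$ for $0\le L<1+(h-1)\deg\varrho$.*

**Lemma 5.4.** *Under* (N) *there are $c,p>0$, depending only on $h$ when $h>1$, with the following property. If $T\ge1$ and $N(T/c)=1$, then some $Y\in\mathcal Y$ has $r\equiv1/2$ and*

$$P(Y_t=0\text{ for almost every }t\in[0,T])\ge p.$$

**Proof of Lemma 5.1.** By (4), $M$ contains every $Jf$, hence $L^2(0,1)$. For $0\le w\le h$ it follows that

$$S_w^*g_f=S_w^*Jf+S_{h-w}g_{Af}\in M.$$

The last identity in (4) extends this membership to all $w\ge0$. Since $S_u^*S_v$ is either $S_{v-u}$ or $S^*_{u-v}$, invariance follows.

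As $U_t=X_t-\varrho X_{t-h}$, the Gaussian space of the past is $W_0[L^2(\mathbb R_+)]$. That of the future contains $W_{u+h}[M]$. By invariance, it is contained in the orthogonal sum of $W_{u+h}[M]$ and the span of the increments of $W$ after $u+h$. These increments are orthogonal to the past, while $W_{u+h}[\psi]$ projects onto the past as $W_0[S^*_{u+h}\psi]$. Now apply (F1). □

**Proof of Lemma 5.2.** There is $f$ such that $f,Af,\dots,A^{k-1}f$ are linearly independent. This is a lemma of Kaplansky [9], whose proof we recall. If no such $f$ exists, choose a vector whose minimal annihilating polynomial $Q$ has the largest degree, which is less than $k$. Together with any other vector, it generates a finite-dimensional invariant subspace. The minimal polynomial of $A$ on this subspace is a multiple of $Q$ and is the minimal polynomial of some vector, so it equals $Q$. Hence $Q(A)=0$, contradicting $k\le\deg\varrho$.

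Fix such an $f$ and suppose that all $k\times k$ minors vanish. Let $l<k$ be the first index for which column $l$ depends on the preceding columns over the field of meromorphic functions. Since $\gamma_0\ne0$, we have $l\ge1$, and

$$\hat\gamma_{n+l}(z)=\sum_{j<l}q_j(z)\hat\gamma_{n+j}(z)\qquad(n\ge0).$$

For $z\in\mathbb C$ outside a discrete set, the $q_j(z)$ are finite and the first $l$ columns, evaluated at $z$, are linearly independent.

For such a $z$, let $w_0$ be a root of $w^l-\sum_jq_j(z)w^j$, and factor this polynomial as $(w-w_0)\sum_{j<l}t_jw^j$. The sequence $y_n=\sum_jt_j\hat\gamma_{n+j}(z)$ is nonzero and satisfies $y_{n+1}=w_0y_n$. It is bounded, because $|\hat\gamma_n(z)|\le e^{|z|}\|f\|$. Therefore $|w_0|\le1$.

All roots lie in the closed unit disc, so $|q_j(z)|\le2^l$. By Liouville's theorem the $q_j$ are constant. Taking $n=0$ gives $\gamma_l=\sum_{j<l}q_j\gamma_j$. Taking real parts and using the injectivity of $J$ contradicts the choice of $f$. □

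**Proof of Lemma 5.3.** We count dimensions in the manner of Landau [12]. Let $k\le\deg\varrho$ be an integer and let $0<\ell<k(h-1)$. As $N$ is nonincreasing, it suffices to prove $N(1+\ell)=1$. Suppose not. Then, for some $C_0\ge1$,

$$\|\psi\|\le C_0\|\psi\|_{L^2(0,1+\ell)}\qquad(\psi\in M).\tag{5}$$

Choose $\delta>0$ with

$$k(h-1-2\delta)>\ell(1+2\delta).\tag{6}$$

Below, $R\to\infty$ and the constants do not depend on $R$.

*Step 1: test functions.* Take $f$ and $D$ from Lemma 5.2. For $a=(a_0,\dots,a_{k-1})\in L^2(1,h)^k$, put

$$\psi_a=\sum_{j<k}a_j*g_{A^jf}=\sum_{n\ge0}S_{nh}\phi_n,\qquad \phi_n=\sum_{j<k}a_j*\gamma_{n+j}.$$

Then $\psi_a\in M$, and $\psi_a$ vanishes on $(0,1)$. Each $\phi_n$ is supported in $[1,h+1]$, so the translates $S_{nh}\phi_n$ do not overlap and $\|\psi_a\|^2=\sum_n\|\phi_n\|^2$.

The $\hat\gamma_n$ are bounded on $\mathbb R$. Cramer's rule, applied to the rows defining $D$, therefore gives the first inequality below. The second follows from $g_{A^jf}\in L^1$:

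$$\|\psi_a\|^2\ge c_1\int|D(\xi)|^2|\hat a(\xi)|^2d\xi,\qquad|\hat\psi_a(\xi)|\le C_1|\hat a(\xi)|.\tag{7}$$

*Step 2: a short low-pass filter.* Let $m=\lfloor\delta^2R/4\rfloor$, and let $\kappa$ be the probability density proportional to

$$\Big(\frac{\sin(\delta\xi/2m)}{\delta\xi/2m}\Big)^{2m}.$$

Its inverse Fourier transform is supported in $[-\delta,\delta]$. If $|\xi|\ge\delta R$, then $|\delta\xi/2m|\ge2$. The mass of $\kappa$ on this set is thus $O(\sqrt m\,4^{-m})$, which is at most $e^{-2c_2R}$ for some $c_2>0$ and all large $R$.

Define $\zeta$ by $\hat\zeta=\kappa*1_{[-(1+\delta)R,(1+\delta)R]}$, and put $R'=(1+2\delta)R$. Then $\zeta$ is continuous and supported in $[-\delta,\delta]$, and

$$\hat\zeta\ge\tfrac12\ \text{ on }[-R,R],\qquad0\le\hat\zeta\le e^{-2c_2R}\ \text{ outside }[-R',R'].\tag{8}$$

*Step 3: many test functions are not too small.* Let

$$B_R=\{\xi\in[-R,R]:|D(\xi)|<e^{-c_2R}\}.$$

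By (F3) and dominated convergence, $\int_{-R}^R\ln^-|D|=o(R^2)$. Hence $|B_R|=o(R)$.

By (F2), the inequality $\|\Pi_{[-R,R]}y\|^2\ge\frac12\|y\|^2$ holds on a subspace of $L^2(1+\delta,h-\delta)$ of dimension $(h-1-2\delta+o(1))R/\pi$. By the Hilbert–Schmidt bound, $\|\Pi_{B_R}y\|^2\le\frac14\|y\|^2$ holds on a subspace of codimension $o(R)$. Let $V_R$ be the intersection of these subspaces.

Every element of $V_R$ has at least a quarter of its energy in $[-R,R]\setminus B_R$. For $y\in V_R^k$, take $a_j=\zeta*y_j$, which is supported in $[1,h]$. Then (7) and (8) give

$$\|\psi_a\|\ge c_3e^{-c_2R}\|y\|.\tag{9}$$

*Step 4: one of them is too small.* Let $I=(1,1+\ell)$ and $\Pi=\Pi_{[-R',R']}$. By (F2), applied to the adjoint, $\|1_I\Pi\psi\|\le\|\psi\|/(2C_0)$ holds on a subspace of $L^2(\mathbb R)$ of codimension $(\ell+o(1))R'/\pi$. By (6), this codimension is less than $\dim V_R^k$ for large $R$.

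So $\psi_a$ lies in that subspace for some nonzero $y\in V_R^k$. From (5),

$$\|\psi_a\|\le C_0\|1_I\psi_a\|\le\tfrac12\|\psi_a\|+C_0\|\psi_a-\Pi\psi_a\|.$$

With (7) and (8), this yields $\|\psi_a\|\le2C_0C_1e^{-2c_2R}\|y\|$. For large $R$ this contradicts (9). □

**Proof of Lemma 5.4.** Put $L=T/c$ and $\delta=7/L$, so that $\delta\le\delta T=7c$. The constant $c$ will be chosen small.

*Step 1: an almost pure oscillation in $M$.* We use the Plancherel argument behind the Gearhart–Prüss theorem [17]. Choose a unit vector $\psi_*\in M$ with $\|S_L^*\psi_*\|\ge1/2$. With $\chi(u)=\sin(\pi u/L)$, define for real $\omega$

$$\psi_\omega=\int_0^L\chi(u)e^{-i\omega u}S_u^*\psi_*\,du\in M.$$

Then $\psi_\omega'-i\omega\psi_\omega=-\int_0^L\chi'(u)e^{-i\omega u}S_u^*\psi_*\,du$. Since $\frac12\le\|S_u^*\psi_*\|\le1$ on $[0,L]$, Plancherel's identity gives

$$\int\|\psi_\omega'-i\omega\psi_\omega\|^2d\omega\le(2\pi/L)^2\int\|\psi_\omega\|^2d\omega,$$

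and the right side is positive. Hence there are $\omega$ and a unit vector $\psi\in M$ such that $\phi(s)=e^{-i\omega s}\psi(s)$ satisfies $\|\phi'\|_{L^2(\mathbb R_+)}\le\delta$. In particular,

$$|\phi(0)|^2\le2\delta,\qquad\|S_u^*\psi-e^{i\omega u}\psi\|\le\delta u.\tag{10}$$

Let $G_t=W_{t+h}[\psi]$. By the stochastic Fubini theorem,

$$d\big(e^{-i\omega t}W_t[\psi]\big)=\phi(0)e^{-i\omega t}dW_t+\Big(\int_{-\infty}^t\phi'(t-s)e^{-i\omega s}dW_s\Big)dt.$$

Thus $G$ has a continuous version, and Doob's inequality gives

$$E\sup_{0\le t\le T}\big||G_t|-|G_0|\big|\le2\sqrt{2\delta T}+\delta T=2\sqrt{14c}+7c.\tag{11}$$

*Step 2: the curve $X_t$ does not determine $G_t$.* Let $\nu^2=E|G_t-E(G_t\mid X_t)|^2$, so that $\nu$ is the distance from $\psi$ to $S_hM_0$.

If $h>1$, all functions in $S_hM_0$ vanish on $\Gamma=\bigcup_{n\ge0}(nh+1,nh+h)$. Therefore $\|1_\Gamma\psi\|\le\nu$. For $\delta h<1$, (10) gives

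$$h(\nu+\delta h)^2\ge\int_0^h\|1_\Gamma S_u^*\psi\|^2du\ge(h-1)\|S_h^*\psi\|^2\ge(h-1)(1-\delta h)^2.$$

In the other case of (N), let $\theta<1$ be the maximal correlation between $X_0$ and $X_{u_0}$. Replacing $G_0$ and $G_{u_0}$ by their conditional expectations gives

$$1-\delta u_0\le|\langle S_{u_0}^*\psi,\psi\rangle|=|EG_{u_0}\overline{G_0}|\le\theta+2\nu.$$

In both cases $\nu\ge\nu_0>0$ for all small $c$, where $\nu_0$ depends only on $h$ if $h>1$.

*Step 3: the response.* Put $s_0=\nu_0/4$. Given $X_t$, the real or the imaginary part of $G_t$ is Gaussian with variance at least $\nu_0^2/2$. Consequently

$$H(X_t):=P(|G_t|>s_0\mid X_t)\ge1-\frac{2s_0}{\nu_0\sqrt\pi}\ge\frac12.$$

Set

$$Y_t=\frac{1_{\{|G_t|>s_0\}}}{2H(X_t)}.$$

Since $\psi\in M$, the variable $G_0$ is almost surely a Borel function of $(X_v)_{0\le v\le h}$. By stationarity and Fubini's theorem, almost surely the same function gives $G_t$ for almost every $t$. So $Y$ has the form (2), with $r\equiv1/2$.

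The two principal components of $G_0$ are independent, with variances at most 1. Hence $P(|G_0|\le s_0/2)\ge2p$ for some $p>0$ depending only on $s_0$. For small $c$, (11) and Markov's inequality give $P(\sup_{0\le t\le T}|G_t|\le s_0)\ge p$. □

**Proof of Theorem 3.1.** (a) By Lemma 5.1, $N$ is submultiplicative and bounded by 1. So either $N\equiv1$ or $N$ decreases exponentially, and (F1) gives the alternative.

If $Q$ is the minimal polynomial of $\varrho$, then (4) gives

$$Q(S_h^*)S_h^*S_vg_f=S^*_{h-v}g_{Q(A)f}=0\qquad(0\le v\le h).$$

The roots of $Q$ have modulus at most $\|\varrho\|$. Thus $S_h^*|_M$ has spectral radius less than 1, and $N(u)\to0$.

(b) Combine Lemmas 5.1 and 5.3 with (F1).

(c) Let $k\le\deg_1\varrho$ be a positive integer. Choose $f$ such that $t_n=\langle f,\varrho^n\mathbf 1\rangle$ vanishes for $n<k-1$ but not for $n=k-1$. The distributional derivative of $g_f$ is the sum of an $L^2$ function and of point masses $-t_n$ at the points $nh+1$. Hence, in $L^2$ as $\delta\to0$,

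$$g_f-S_\delta g_f=-\sum_{n\ge k-1}t_n1_{[nh+1,\,nh+1+\delta]}+O(\delta).$$

The sum has norm of order $\sqrt\delta$. So $S_{h-\delta}g_f-S_hg_f$, which belongs to $M$, has a proportion $1-o(1)$ of its energy beyond $kh+1-\delta$. Thus $N(L)=1$ for $L<kh+1$, and Lemma 5.1 and (F1) conclude. □

**Proof of Theorem 3.2.** Suppose that two responses produce the same data on an event of probability $p$, and that their values of $r(x)$ differ by $d$. The triangle inequality shows that every estimator has risk at least $pd/2$ for one of them.

Apply this to $Y\equiv0$ and the response of Lemma 5.4. We get $\mathcal R_T(\mathcal Y)\ge p/4$ whenever $T\ge1$ and $N(T/c)=1$. Lemma 5.3 now gives (a). If $X$ is not mixing, then $N\equiv1$, which gives the first claim of (b).

For the second claim we randomize, as in the slow rate theorems of [5]. Choose $T_k\ge k$ with $w_{T_k}<2^{-k-2}$, and let $Y^{(k)}$ be given by Lemma 5.4 for $T_k$. For $\tau\in\{0,1\}^{\mathbb N}$, the response $\sum_{k\ge1}\tau_k2^{-k}Y^{(k)}$ belongs to $\mathcal Y$. Its regression function is the constant $r_\tau=\sum_k\tau_k2^{-k-1}$.

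Changing $\tau_k$ moves $r_\tau$ by $2^{-k-1}$. With probability at least $p$, it leaves the data on $[0,T_k]$ unchanged. Thus $P_\tau(|\tilde r_{T_k}-r_\tau|\ge2^{-k-2})$ has mean at least $p/2$ when the $\tau_j$ are independent fair bits. By the reverse Fatou lemma, its upper limit in $k$ is at least $p/2$ for some $\tau$. □

**Proof of Theorem 3.3.** Fix $q\in(\|\varrho\|,1)$. There are $c,C>0$ such that, for small $b$,

$$e^{-C/b^2}\le P(\|X_0-x\|\le b)\le e^{-c/b^2}.\tag{12}$$

The upper bound follows from (F4) by conditioning on $X_{-h}$. For the lower bound, (F4) and Markov's inequality give $P(\|U_0\|\le s)\ge e^{-C'/s^2}$ for all $s>0$. Now intersect the independent events

$$\|U_0-x\|\le(1-\sqrt q)b,\qquad\|U_{-nh}\|\le(1-\sqrt q)q^{-n/2}b\quad(n\ge1).$$

*Lower bound.* Take $b=\beta'/\sqrt{\ln T}$, with $\beta'$ so small that $P(\|X_0-x\|\le2b)\le T^{-3}$. With probability tending to 1, $\|X_t-x\|>2b$ at all points of a grid of mesh $1/T$ in $[0,T]$. By (1) and the Brownian modulus of continuity, the largest oscillation of $X$ over a grid cell has expectation $O(\sqrt{\ln T/T})=o(b)$.

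So, with probability tending to 1, the responses $0$ and $(b-\|X_t-x\|)_+^\eta$ give the same data. Both belong to $\mathcal Y'$, and their values of $r(x)$ differ by $b^\eta$. The two-point bound of the previous proof applies.

*Upper bound.* Let $Z_t$ be a functional of $(X_{t+v})_{0\le v\le h}$ which is bounded by 1 and η-Hölder for the uniform norm, with constant $\Lambda\ge1$. For $u\ge2h$, keep only the first $\lfloor u/h\rfloor-1$ terms of (1) in the window defining $Z_u$. The result is independent of $Z_0$, and the window changes by $O(q^{u/h})$ in expected uniform norm. Hence

$$|\operatorname{Cov}(Z_0,Z_u)|\le C\Lambda q^{\eta u/h},\qquad\operatorname{Var}\int_0^TZ_t\,dt\le C\Lambda T.\tag{13}$$

This applies to $\Delta_t$ with $\Lambda=O(1/b_T)$. By (12), $E\Delta_0\ge T^{-1/8}$ for large $\beta$. So $\int_0^T\Delta_t\,dt\ge T^{7/8}/2$ outside an event of probability $O(T^{-3/4}/b_T)$.

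Put $\varepsilon_t=Y_t-r(X_t)$. The integral $\int_0^T\Delta_t\varepsilon_t\,dt$ is centred. Its variance is $O(T/b_T)$ in each of the three cases:

- If $F$ is Lipschitz, use (13).
- If $X$ is mixing, the covariance at lag $u\ge h$ is at most $4\alpha(u-h)$ in absolute value. This is integrable by Theorem 3.1(a).
- If $F$ depends only on the endpoints, then $\varepsilon_t$ is centred given the increments of $W$ up to $t$, since $U_{t+h}$ is independent of them. The covariance therefore vanishes at lags $u\ge h$.

Since $\hat r_T(x)$ and $r(x)$ lie in $[0,1]$, we conclude that

$$E|\hat r_T(x)-r(x)|\le b_T^\eta+O\big(T^{-3/8}b_T^{-1/2}+T^{-3/4}b_T^{-1}\big).\qquad\square$$

**Proof of Corollary 3.1.** Theorem 3.1(a) gives $1\Rightarrow2$, and Theorem 3.3 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 3.2(a) gives $4\Rightarrow1$. The last assertion follows from the spectral theorem. □

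**Proof of Proposition 4.1.** We have $\langle\mathbf 1,e_j\rangle\ne0$ for all $j$, and the $\lambda_j$ take infinitely many values. So $\deg_1\varrho=\infty$, and $\alpha\equiv1/4$ by Theorem 3.1(c).

Since $Je_j=\pm e_j/\omega_j$, the $g_{e_j}$ form an orthogonal basis of $M_0$. Moreover, $S_h^*g_{e_j}=\lambda_jg_{e_j}$. The canonical correlations $\sigma_j$ between $X_0$ and $X_u$ are the singular values of the compression of $S_u^*$ to $M_0$. After decreasing rearrangement they therefore satisfy $\sigma_j\le|\lambda_j|^{\lfloor u/h\rfloor}$. By (F1), the Markov chain $(X_{nh})$ is geometrically mixing.

For (3), expand $X_0$ and $X_u$ in canonical coordinates. These form independent standard Gaussian pairs with correlations $\sigma_j$, possibly together with unpaired independent coordinates. The density of the $j$th pair is at most $((1+\sigma_j)/(1-\sigma_j))^{1/2}$ times that of two independent $\mathcal N(0,1+\sigma_j)$ variables.

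Under the product of these dominating laws, the two curves are independent. Each is distributed as $X_0$ plus an independent Gaussian vector. Anderson's inequality gives (3). □

**Proof of Proposition 4.2.** Let $\Theta$ be the $h$-periodic function equal to $\sin2\pi s$ on $[0,1]$ and to 0 on $[1,h]$. For $\mu>0$ and $1\le j\le d$, put $\tilde g_j(s)=e^{-j\mu s}\Theta(s)$ on $\mathbb R$, and define $f_j$ by $Jf_j=\tilde g_j|_{[0,1]}$. Set $Af_j=e^{-j\mu h}f_j$, and $A=0$ on the orthogonal complement of the $f_j$. Then $\deg\varrho=d+1$ and $g_{f_j}=\tilde g_j|_{\mathbb R_+}$.

As $\mu\to\infty$, the Gram matrix of the $\sqrt\mu f_j$ converges to that of the linearly independent functions $2\pi(1-js)e^{-js}$ on $\mathbb R_+$. So $\|A\|=O(e^{-\mu h})$, which is less than 1 for large $\mu$.

Since $\sum_{l=0}^{h-1}\Theta(s+l)=\sin2\pi s$, we have

$$\sum_{l=0}^{h-1}e^{j\mu l}\tilde g_j(s+l)=e^{-j\mu s}\sin2\pi s.$$

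Let $Q(z)=\prod_{j\le d}\sum_{l<h}(e^{j\mu}z)^l$. This polynomial has degree $m=d(h-1)$ and no zero on the unit circle. For $0\le v\le h$, the function $S^*_{h+1}S_vg_f$ is a combination of translates of the $\tilde g_j$, restricted to $\mathbb R_+$. Hence $Q(S_1^*)S_{h+1}^*$ maps $M$ into the finite-dimensional space $\mathcal E$ spanned by the $e^{-j\mu s\pm2\pi is}$.

Suppose that $N(L)=1$ for some $L>h+1+m$. Take unit vectors $\psi_n\in M$ tending to zero in $L^2(0,L)$, and put $\phi_n=S^*_{h+1}\psi_n$. Then $\|\phi_n\|\to1$. Also $Q(S_1^*)\phi_n\to0$ on $(0,L-h-1-m)$. Restriction to an interval is injective on $\mathcal E$, so this convergence holds in $L^2(\mathbb R_+)$.

Now apply the same difference operator to $\phi_n$ on the whole line. On $\mathbb R_-$ the result involves only $\phi_n|_{(0,m)}$, which tends to zero. By Plancherel's identity, $Q(e^{i\xi})\hat\phi_n(\xi)\to0$ in $L^2$. Thus $\phi_n\to0$, a contradiction. Lemma 5.1 and (F1) give $\alpha(u)<1/4$ for $u>m+1$. □

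**Proof of Proposition 4.3.** (a) Write the sequence as $e^{-\mu_j}$, with $\mu_j\ge\mu_*>0$. We choose disjoint sets $\Sigma_j$ of $j$ positive integers, and consider the unit vectors

$$\sqrt{2\mu_j}\,e^{-\mu_js\pm2\pi iks},\qquad k\in\Sigma_j,\ j\ge1.$$

Two of them, with signed frequencies $k\ne k'$, have an inner product of modulus at most $\sqrt{\mu_j\mu_{j'}}/(\pi|k-k'|)$. Choosing the integers one at a time and large enough, we keep the Gram matrix within $1/2$ of the identity in Hilbert–Schmidt norm. On the closed span $\mathcal E$ of these vectors, $\|S_u^*\|\le\sqrt3e^{-\mu_*u}$.

By dimension, we can choose orthonormal $f_1,f_2,\dots$ inductively so that $Jf_j$ is a real combination of the functions $e^{-\mu_js}\sin2\pi ks$, $k\in\Sigma_j$. Put $\varrho=\sum_je^{-\mu_j}f_j\otimes f_j$. The same combination represents $g_{f_j}$ on all of $\mathbb R_+$, so $g_{Af}\in\mathcal E$ for every $f$. By (4), $S_2^*M\subset\mathcal E$. Hence $N(u)\le\sqrt3e^{-\mu_*(u-2)}$ for $u\ge2$, and $X$ is mixing.

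(b) Let $j(k)$, $k\ge1$, take every positive integer value infinitely often. Define $Ae_k=\frac12k^{-3/4}e_{j(k)}$. The squared Hilbert–Schmidt norm of $A$ is $\frac14\sum_kk^{-3/2}<1$. As $k\to\infty$ with $j(k)=j$, (4) gives

$$2k^{3/4}g_{e_k}=2k^{3/4}Je_k+S_1g_{e_j}\longrightarrow S_1g_{e_j}.$$

So $M_0$ is invariant under $S_1$. It then contains every $Jf=g_f-S_1g_{Af}$, and therefore equals $L^2(\mathbb R_+)$. Thus $N\equiv1$ and $\alpha\equiv1/4$.

Moreover, $X_t$ alone determines all increments of $W$ up to time $t$. For every $Y\in\mathcal Y$, the residual $\varepsilon_t$ is therefore centred given these increments. The third case in the proof of Theorem 3.3 applies to the whole class. □

## 6. Summary

For the Brownian window autoregression of [15] with lag $h>1$, strong mixing and uniform consistency over $\mathcal Y$ are both equivalent to the operator being algebraic. In that case the kernel estimator has the optimal pointwise rate, although the observation time needed for a small minimax risk grows at least linearly with the degree. For all other operators no rate holds over $\mathcal Y$, while the usual rate persists for endpoint and Lipschitz responses.

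For $h=1$, the negative results cover the Wiener kernel, and the nonzero eigenvalues do not determine whether the process is mixing. Lemma 5.1 still gives an exact criterion in terms of $N$, but we have not reduced it to a simple condition on $\varrho$.

## References

[1] Allam A., Mourid T., *Geometric absolute regularity of Banach space-valued autoregressive processes*, Statist. Probab. Lett. **60** (2002), 241–252.

[2] Andrews D. W. K., *Non-strong mixing autoregressive processes*, J. Appl. Probab. **21** (1984), 930–934.

[3] Bosq D., *Linear Processes in Function Spaces*, Lecture Notes in Statistics, 149, Springer, New York, 2000.

[4] Chaouch M., Laïb N., *Generalized regression operator estimation for continuous time functional data processes with missing at random response*, arXiv:2106.09769.

[5] Devroye L., *On arbitrarily slow rates of global convergence in density estimation*, Z. Wahrsch. Verw. Gebiete **62** (1983), 475–483.

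[6] Ferraty F., Vieu P., *Nonparametric Functional Data Analysis*, Springer, New York, 2006.

[7] Helson H., Sarason D., *Past and future*, Math. Scand. **21** (1967), 5–16.

[8] Hörmann S., Kokoszka P., *Weakly dependent functional data*, Ann. Statist. **38** (2010), 1845–1884.

[9] Kaplansky I., *Infinite Abelian Groups*, University of Michigan Press, Ann Arbor, 1954.

[10] Kolmogorov A. N., Rozanov Yu. A., *On strong mixing conditions for stationary Gaussian processes*, Theory Probab. Appl. **5** (1960), 204–208.

[11] Koosis P., *The Logarithmic Integral I*, Cambridge University Press, Cambridge, 1988.

[12] Landau H. J., *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. **117** (1967), 37–52.

[13] Landau H. J., Widom H., *Eigenvalue distribution of time and frequency limiting*, J. Math. Anal. Appl. **77** (1980), 469–481.

[14] Li W. V., Shao Q.-M., *Gaussian processes: inequalities, small ball probabilities and applications*, Handbook of Statistics, 19, North-Holland, Amsterdam, 2001, 533–597.

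[15] Maillot B., Chesneau C., *Generalized regression estimation for continuous time processes with values in functional spaces*, Comment. Math. Univ. Carolin., DOI 10.14712/1213-7243.2022.003.

[16] Mas A., *Lower bound in regression for functional data by representation of small ball probabilities*, Electron. J. Stat. **6** (2012), 1745–1778.

[17] Prüss J., *On the spectrum of $C_0$-semigroups*, Trans. Amer. Math. Soc. **284** (1984), 847–857.

[18] Suzuki S., Terada Y., *Exponential mixing properties of nonlinear functional autoregressive models*, arXiv:2605.25633.

[19] Treil S., Volberg A., *Completely regular multivariate stationary processes and the Muckenhoupt condition*, Pacific J. Math. **190** (1999), 361–382.
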